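# Every Open Subset of a Ball Is a Cross-Section of the Maximal Region of Attraction of a Polynomial System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which shapes the maximal Region of Attraction (ROA) of an exponentially stable equilibrium of a polynomial Ordinary Differential Equation (ODE) can have. We show that locally, and up to extra directions along which the set is a cylinder, every open shape occurs. For each $k$ we give an explicit family of quintic ODEs on $\mathbb R^{3k+8}$, with bounded ROAs, in which tuning $k+1$ frequencies makes any open subset of the unit ball of $\mathbb R^k$ an exact cross-section of the ROA. Allowing higher dimension and degree, the cross-sections attainable with rational coefficients are exactly the effectively open sets. We also give a finite-parameter family on $\mathbb R^{3k+9}$ such that every sufficiently close smooth family contains all these shapes, up to $C^1$ changes of coordinates. As a consequence, no sequence of model classes of finite VC dimension approximates all bounded ROAs of quintic systems on $\mathbb R^{11}$ at any prescribed rate in the volume metric.

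## I. Introduction

Let $\dot X=f(X)$ be an ODE with an exponentially stable equilibrium at the origin. Its maximal region of attraction, $ROA_f$, consists of the initial conditions whose solutions converge to the origin. This set describes the disturbances from which an engineered system recovers, and much work since Zubov [2] has gone into computing it.

Jones and Peet [1] treat polynomial vector fields with bounded ROA. They propose Sum-of-Squares (SOS) inner approximations and give a convergence theorem in the volume metric. As motivation, they observe that no general formula for $ROA_f$ is known and ask how well polynomials can approximate it. Their argument does not use any regularity of the boundary of $ROA_f$, and it gives no rate. Since a polynomial vector field is described by finitely many numbers, one might expect its ROA to have some regularity that a better algorithm could exploit. Does it?

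Globally, $ROA_f$ is diffeomorphic to Euclidean space [3]. Under hyperbolicity, transversality and convergence assumptions, its boundary is a union of stable manifolds [4]. Without these assumptions, basins can have fractal boundaries [5], and basins of measure-theoretic attractors can be riddled [6]. For computable systems, Zhong [7] showed that ROAs are effectively open but, for smooth vector fields, need not be computable. Graça and Zhong [8] gave an analytic system with a noncomputable basin. Polynomial flows on spheres can simulate Turing machines [9], and [10] reviews recent undecidability results for stability. These works exhibit particular complicated sets or hard decision problems. They do not determine which sets occur. The universality theorems of Bournez and Pouly [11] and Turaev [12] concern approximation of functions and of dynamics, whereas we prescribe a set exactly.

We determine the possible local shapes up to trivial factors, in the spirit of the universality theorems of algebraic geometry [13]. Let $U$ be an open subset of the unit ball of $\mathbb R^k$.

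1. $U$ is a cross-section of the bounded ROA of a quintic vector field on $\mathbb R^{3k+8}$ (Theorem 1). It appears on every plane of an open family of parallel $k$-planes, so it is visible in the volume metric.
2. $U$ is a cross-section for some polynomial vector field with rational coefficients if and only if it is effectively open (Theorem 2).
3. There is an open set of finite-parameter families of smooth vector fields on $\mathbb R^{3k+9}$, each of which contains every such $U$ as a $C^1$ local model (Theorem 3).

Every such $U$ is also a local model for a quadratic system, whose ROA may be unbounded, and for a fixed neural ODE in which only the biases are tuned. All these results concern specially chosen systems or parameter values, not typical ones.

Several of our tools are classical. The use of very small divisors to produce unbounded integrals is in the tradition of [14], [15]. The encoding of Diophantine equations by sines is due to Richardson [16]. It was applied to dynamics in [17] and freed of the constant $\pi$ in [18]. Appendix B is a wave operator argument as in [19], and Corollary 2 uses a damped quadratization as in [20]. No result of [1] is needed in the proofs.

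Section III states the problem, and Section IV reduces it to constructing an auxiliary ODE. Sections V, VI and VII prove the three theorems. Section VIII gives consequences for ROA approximation.

## II. Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_R(0)$ for the open ball of radius $R$, and $A^{cl}$ for the closure of $A$. Lebesgue measure is $\mu$, and the volume metric is $D_V(A,A')=\mu(A\triangle A')$. Throughout, $k\ge1$ and $Q=B_1(0)\subset\mathbb R^k$. A complex variable counts as two real variables. For a multi-index $\alpha$ we put $p^\alpha=\prod p_j^{\alpha_j}$ and $\alpha!=\prod\alpha_j!$. The letter $C$ denotes a positive constant that may change from line to line.

## III. The Problem of Characterizing Regions of Attraction

An equilibrium is *exponentially stable* if the Jacobian there is Hurwitz. Its ROA is the open set of points whose solutions exist for all $t\ge0$ and converge to it. We write $ROA_f$ when the equilibrium is the origin.

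**Definition 1.** Let $U\subseteq Q$ and $\mathcal O\subseteq\mathbb R^n$ be open. We call $U$ a *cross-section* of $\mathcal O$ if there is a nonempty bounded open box $B\subset(0,\infty)\times\mathbb R^{n-k-1}$ such that, for all $x\in Q$ and $b\in B$,
$$(b_1x,\,b)\in\mathcal O\iff x\in U. \tag{1}$$
We call $U$ a *local model* of $\mathcal O$ if there are a nonempty open box $B\subset\mathbb R^{n-k}$ and a $C^1$ embedding $\Psi:Q\times B\to\mathbb R^n$ with $\Psi^{-1}(\mathcal O)=U\times B$.

A cross-section is a local model, with $\Psi(x,b)=(b_1x,b)$. Realizing a given $U$ presents three difficulties.

1. The system must retain $x$ for an unlimited time, and must nevertheless contract all coordinates to zero if $x\in U$. Cutoff functions are not available.
2. Finitely many coefficients must encode an arbitrary open set without error.
3. The mechanism must work for an open set of values of $b$, so it cannot rely on exact initialization.

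The next section resolves the first difficulty. Sections V and VI resolve the other two, for real and rational coefficients respectively.

## IV. Detectors Yield Cross-Sections

**Definition 2.** Let $G:\mathbb R^k\times\mathbb R^m\to\mathbb R^m$ be polynomial and let $D=\max\{2,\deg G\}$. Write $y$ for the first coordinate of $w\in\mathbb R^m$. The ODE $dw/d\tau=G(x,w)$ is a *detector* for $U\subseteq Q$ if there are $M>0$ and a nonempty open set $\mathcal W\subseteq B_M(0)$ such that the following hold whenever $x\in Q$ and $w(0)\in\mathcal W$.

- **(D1)** If $x\notin U$, the solution exists and satisfies $|y(\tau)|\le1$ for all $\tau\ge0$.
- **(D2)** If $x\in U$, there is $\tau_0\ge0$ such that the solution exists with $\|w\|\le M$ on $[0,\tau_0+3^D]$, and $|y|\ge3$ on $[\tau_0,\tau_0+3^D]$.

We store $x$ as a ratio of two states, so that it can stay constant while both states decay. Write $X=(\xi,\rho,\Omega)\in\mathbb R^k\times\mathbb R\times\mathbb R^m$, fix an integer $R>3\sqrt{2+M^2}$, and put
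$$
\begin{aligned}
g(X)&=(-1+3\rho-\rho^2-\Omega_1^2)\,X+\big(0,\;0,\;\rho^DG(\xi/\rho,\Omega/\rho)\big),\\
f(X)&=\big(1-\|X\|^2/R^2\big)\,g(X).
\end{aligned}\tag{2}
$$

**Proposition 1.** Given a detector for $U$, the vector field $f$ is polynomial of degree at most $\max\{D,3\}+2$, and its Jacobian at $0$ is $-I$. The ball $B_R(0)$ is invariant and contains $ROA_f$. The set $U$ is a cross-section of $ROA_f$, with a box $B$ depending only on $\mathcal W$, and all points in (1) lie in $B_R(0)$.

*Proof.* The last term of $g$ is a homogeneous polynomial of degree $D\ge2$. This gives the degree and the Jacobian. The sphere $\|X\|=R$ consists of equilibria, so $B_R(0)$ is invariant and contains $ROA_f$.

On the invariant half-space $\rho>0$ set $x=\xi/\rho$ and $w=\Omega/\rho$. The ODE $\dot X=g(X)$ becomes
$$\dot x=0,\qquad \dot w=\rho^{D-1}G(x,w),\qquad \dot\rho=\rho\big(-1+3\rho-(1+y^2)\rho^2\big).$$
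Thus $w$ follows the detector in the time $\tau(t)=\int_0^t\rho^{D-1}$. Start with $x\in Q$, $w\in\mathcal W$ and $1<\rho<2$. This point lies in $B_R(0)$. We have $\rho<3$ throughout, because $\dot\rho<0$ at $\rho=3$.

**Case 1: $x\notin U$.** Since $y^2\le1$, at $\rho=3/4$ we have $\dot\rho\ge\rho/8>0$. Hence $\rho>3/4$ for all time. The forward orbit of $f$ is contained in that of $g$, so it does not converge to $0$.

**Case 2: $x\in U$.** Suppose first that $\tau(t)$ never reaches $\tau_0$. Then $\int_0^\infty\rho^{D-1}<\infty$ and $\dot\rho$ is bounded, so $\rho\to0$.

Suppose instead that $\tau(t_0)=\tau_0$. While $\tau\in[\tau_0,\tau_0+3^D]$ we have
$$\dot\rho\le\rho(-1+3\rho-9\rho^2)\le-\tfrac34\rho .$$
Therefore $\tau(t)-\tau_0\le\frac43\cdot3^{D-1}<3^D$. So $\tau$ never leaves this interval, and again $\rho\to0$.

In both situations $\|X(t)\|\le\rho(t)\sqrt{2+M^2}$. The orbit of $g$ therefore converges to $0$ inside a compact subset of $B_R(0)$. On that set the factor in (2) lies between positive constants, so the orbit of $f$ converges too.

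It remains to choose any box $B$ in the open set $\{(\rho,\Omega):1<\rho<2,\ \Omega/\rho\in\mathcal W\}$. ∎

## V. Frequencies Can Encode Any Open Set

### A. An Explicit Cubic Detector

Put $p_j(x)=(x_j+2)/(4k)$ for $1\le j\le k$, and $p_0=1-\sum_{j=1}^kp_j$. These functions are positive on $Q^{cl}$. For $\omega=(\omega_0,\dots,\omega_k)\in(1,2)^{k+1}$ and $\varepsilon\in(0,1]$ consider
$$
\begin{aligned}
y'&=\varepsilon\operatorname{Re}(u\eta), &
\eta'&=i\eta\Big(\sum_{j=0}^k\omega_jp_j(x)z_j-u\Big),\\
u'&=-iu+(1-|u|^2)u,\quad &
z_j'&=i\omega_jz_j+(1-|z_j|^2)z_j\quad(0\le j\le k).
\end{aligned}\tag{3}
$$
Here $y$ is real and the other states are complex, so $m=2k+7$ and $D=3$. Let $\mathcal W$ be given by $|y|<1/2$ and $|\eta|,|u|,|z_j|\in(1/2,2)$.

For $\nu=(\alpha,l)\in\mathbb Z^{k+1}\times\mathbb Z$ write $\nu(\omega)=\alpha\cdot\omega-l$. We call $\omega$ *nonresonant* if $\nu(\omega)\ne0$ for all $\nu\neq0$. Let $\mathcal N$ be the set of $\nu$ with $\alpha\ge0$ and $l\ge1$, and define
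$$a_\nu(x)=\frac{p(x)^\alpha}{\alpha!\,(l-1)!}\qquad(\nu\in\mathcal N).$$

**Lemma 1.** There is an absolute constant $C_1$ such that, for $x\in Q$ and initial data in $\mathcal W$, the quantities $|\eta|,|u|,|z_j|,|y'|$ never exceed $C_1$. If $\omega$ is nonresonant, then also:

1. $|y(\tau)-y(0)|\le C_1\varepsilon\big(1+\sum_{\nu\in\mathcal N}a_\nu(x)/|\nu(\omega)|\big)$ for all $\tau\ge0$.
2. If $\sup_{\nu\in\mathcal N}a_\nu(x)/|\nu(\omega)|=\infty$, then $y$ is unbounded.

*Proof.* The moduli of $u$ and $z_j$ solve $r'=r(1-r^2)$, so they are within $e^{-3\tau/4}$ of $1$. The unit vectors $\hat u=u/|u|$ and $\hat z_j=z_j/|z_j|$ rotate with frequencies $-1$ and $\omega_j$.

Set $\Phi=\hat u+\sum_jp_j(x)\hat z_j$. Then $|\eta'/\eta-\Phi'|\le3e^{-3\tau/4}$. Integrating gives $\eta=c\,e^{\Phi}(1+O(e^{-3\tau/4}))$ for some $c\neq0$. Both $|c|$ and the implied constant are bounded absolutely. This proves the first assertion and shows that
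$$y'=\varepsilon h+\varepsilon\,O(e^{-3\tau/4}),\qquad h=\operatorname{Re}(c\,\hat ue^{\Phi})=|c|\sum_{\nu\in\mathcal N}a_\nu(x)\cos\big(\nu(\omega)\tau+\varphi_\nu\big),$$
with suitable phases $\varphi_\nu$. The series converges absolutely, and termwise integration gives Statement 1.

Now suppose $y$ is bounded. Then so is $I(\tau)=\int_0^\tau h$. By nonresonance, the numbers $\pm\nu(\omega)$, $\nu\in\mathcal N$, are all distinct. So the long-time average of $he^{-i\nu(\omega)\tau}$ has modulus $|c|a_\nu(x)/2$. Integration by parts bounds that modulus by $|\nu(\omega)|\sup|I|$. This proves Statement 2. ∎

The two criteria in Lemma 1 do not involve the initial data.

### B. Choosing the Frequencies

As a function of $x$, the coefficient $a_\nu$ is sharply peaked where $p(x)$ is proportional to $\alpha$. A very small divisor $\nu(\omega)$ therefore amplifies a small region of our choice. We create such divisors one at a time while controlling all the others.

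Call $\omega$ *Diophantine* if $|\nu(\omega)|\ge\gamma\|\nu\|_1^{-k-2}$ for some $\gamma>0$ and all $\nu\ne0$. Almost every $\omega$ is Diophantine. For a set $\mathcal R\subseteq\mathbb Z^{k+2}$ containing $0$ put
$$S(\omega,\mathcal R)=\sum_{\nu\notin\mathcal R}\frac{2^{-\|\nu\|_1}}{|\nu(\omega)|}\in[0,\infty].$$
This sum is finite when $\omega$ is Diophantine.

**Proposition 2.** Let $\omega^*\in(1,2)^{k+1}$ be Diophantine and put $C^*=2^{k+3}(S(\omega^*,\{0\})+1)+2$. For every open $U\subseteq Q$, each neighborhood of $\omega^*$ contains a nonresonant $\omega$ such that
$$\sum_{\nu\in\mathcal N}\frac{a_\nu(x)}{|\nu(\omega)|}\le C^*\ \text{ for }x\in Q\setminus U,\qquad \sup_{\nu\in\mathcal N}\frac{a_\nu(x)}{|\nu(\omega)|}=\infty\ \text{ for }x\in U.$$

*Proof.* The inequalities $1/j!\le2^{1-j}$ and $(jl-1)!\ge(l-1)!\,(j-1)!$ give
$$a_\nu\le2^{k+3}\,2^{-\|\nu\|_1},\qquad a_{j\nu}\le a_\nu/(j-1)!\quad(j\ge1). \tag{4}$$
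If $U$ is empty, take $\omega=\omega^*$. Otherwise let $F=Q^{cl}\setminus U$.

For $x^*\in U$ put $q=p(x^*)$. The strictly concave function $\ell_q(x)=\sum_jq_j\log p_j(x)$ has its unique maximum at $x^*$. Hence some closed ball $K\subset U$ centered at $x^*$ satisfies $\min_K\ell_q>\max_F\ell_q$. Countably many such balls cover $U$. List them as $K_1,K_2,\dots$, with each occurring infinitely often.

Starting from $\omega^0=\omega^*$, we construct Diophantine vectors $\omega^j$, indices $\nu_j\in\mathcal N$ and numbers $\delta_j>0$. Writing $\mathcal R_j=\{0\}\cup\mathbb Z\nu_1\cup\dots\cup\mathbb Z\nu_j$, we require
$$
\begin{gathered}
\delta_i<\nu_i(\omega^j)<2\delta_i\quad(i\le j),\qquad
S(\omega^j,\mathcal R_j)\le S(\omega^{j-1},\mathcal R_{j-1})+2^{-j},\\
\min_{K_j}a_{\nu_j}=j\delta_j,\qquad \max_Fa_{\nu_j}\le2^{-j}\delta_j .
\end{gathered}\tag{5}
$$
Fix a small $r_0\in(0,1)$. At step $j$, choose $\vartheta\le2^{-j}r_0$ so small that the inequalities for $i<j$ hold within distance $\vartheta$ of $\omega^{j-1}$. Apply Lemma 3 of Appendix A to $\omega^{j-1}$, $\vartheta$ and the vector $q$ belonging to $K_j$. For large primes $N$ it provides $\nu_j=(\alpha,l)$ with
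$$\log p(x)^\alpha=(N/q_0)\,\ell_q(x)+O(1)\quad\text{uniformly on }Q^{cl}.$$
Thus $\max_Fa_{\nu_j}/\min_{K_j}a_{\nu_j}\to0$ as $N\to\infty$, and $a_{\nu_j}\to0$ uniformly by (4). Put $\delta_j=j^{-1}\min_{K_j}a_{\nu_j}$. For large $N$, the second line of (5) holds and $\delta_j<1/4$. Lemma 3 then supplies $\omega^j$ satisfying the first line.

The sequence $\omega^j$ converges to some $\omega$ within $r_0$ of $\omega^*$, and $\delta_j\le\nu_j(\omega)\le2\delta_j$ for all $j$. By Fatou's lemma,
$$S\big(\omega,\textstyle\bigcup_j\mathcal R_j\big)\le S(\omega^*,\{0\})+1 .$$
These two facts show that $\omega$ is nonresonant.

Let $x\in F$. By (4), the indices outside $\bigcup_j\mathcal R_j$ contribute at most $C^*-2$ to the sum. By (4) and (5), the positive multiples of $\nu_j$ contribute at most $(e-1)2^{-j}$. This proves the first claim. If $x\in K_j$, then $a_{\nu_j}(x)/|\nu_j(\omega)|\ge j/2$, which proves the second. ∎

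### C. The Universal Family

Let $f_{\omega,\varepsilon}$ be the vector field (2) built from (3), with $M=3+(k+57)C_1+2(k+3)$.

**Theorem 1.** Each $f_{\omega,\varepsilon}$ is a polynomial vector field of degree five on $\mathbb R^{3k+8}$, with Jacobian $-I$ at the origin and ROA contained in $B_R(0)$. For almost every $\omega^*\in(1,2)^{k+1}$ there is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every open $U\subseteq Q$, there are $\omega$ arbitrarily close to $\omega^*$ for which $U$ is a cross-section of $ROA_{f_{\omega,\varepsilon}}$. The radius $R$ and the box $B$ depend only on $k$.

*Proof.* Let $\omega^*$ be Diophantine, and choose $\varepsilon_0\le1$ with $C_1\varepsilon_0(1+C^*)\le1/2$. Take $\omega$ from Proposition 2. Statement 1 of Lemma 1 gives (D1).

If $x\in U$, then $y$ is unbounded by Statement 2. Let $\tau_0$ be the first time at which $|y|=3+27C_1$. Since $|y'|\le C_1$, we have $|y|\ge3$ on $[\tau_0,\tau_0+27]$ and $|y|\le3+54C_1$ on $[0,\tau_0+27]$. This gives (D2), and Proposition 1 applies. ∎

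## VI. Rational Coefficients Give Exactly the Effectively Open Sets

A real coefficient can hold infinitely much information, but the input to an SOS solver cannot. We call $U$ *effectively open* if it is the union of a computably enumerable family of open balls with rational centers and radii.

**Lemma 2.** If $U\subseteq Q$ is effectively open, there is a sum of squares $P$ of integer polynomials on $\mathbb R^k\times\mathbb R^\ell$ such that
$$\inf_{h\in\mathbb Z^\ell}P(x,h)=0\ \text{ for }x\in U,\qquad \inf_{h\in\mathbb Z^\ell}P(x,h)\ge1\ \text{ for }x\notin U.$$
Both $\ell$ and $\deg P$ are bounded in terms of $k$.

*Proof.* Consider the pairs $(a,b)\in\mathbb Z^k\times\mathbb Z$ with $b\ge1$ for which $U$ contains the closed ball of center $a/b$ and radius $1/b$. They form a computably enumerable set, by compactness and because covering by finitely many rational balls is decidable. By Theorem 4 of Appendix C, these are exactly the pairs for which some integer polynomial equation $\Delta(a,b,c)=0$ has an integer solution $c$. Put $h=(a,b,c)$ and
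$$P(x,h)=\|bx-a\|^2+\Delta(a,b,c)^2 .$$

If $x\notin U$, one of the two terms is at least $1$. If $x\in U$, Dirichlet's approximation theorem gives arbitrarily large $b$ with $\|bx-a\|$ as small as desired. For large $b$, the corresponding ball lies in $U$.

For the uniform bounds, apply Theorem 4 once, with the index of the enumerating program as an extra coordinate. ∎

**Theorem 2.** For an open set $U\subseteq Q$ the following are equivalent.

1. $U$ is effectively open.
2. $U$ is a cross-section of $ROA_f$ for some polynomial vector field $f$ with rational coefficients and an exponentially stable equilibrium at the origin.

When they hold, $f$ can be chosen with bounded ROA, and with dimension and degree bounded in terms of $k$.

*Proof.* The implication 2 ⇒ 1 is known in substance [7]. Fix a rational $b\in B$ and a rational ball $B_\eta(0)\subseteq ROA_f$. A point $x\in Q$ lies in $U$ exactly when the solution from $(b_1x,b)$ lies in $B_\eta(0)$ at some integer time. If this happens, Euler's method with a rigorous error bound verifies it on a rational ball containing $x$. Enumerating all such verifications enumerates $U$.

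For 1 ⇒ 2 we build a detector that searches for $h$ in Lemma 2.

**Step 1: The system.** Choose distinct primes $\lambda_0,\dots,\lambda_\ell$, and an integer $\beta\ge1$ with $2\beta\ge\deg P$. For $0\le j\le\ell$ take real states $u_j,v_j$ and a complex state $\zeta_j$, and abbreviate
$$z_j=\frac{u_j}{v_j^2+1/t},\qquad K_j=\frac{t}{1+t^2u_j^2}.$$
Consider
$$\dot u_j=v_j,\quad \dot v_j=-\lambda_ju_j,\quad \dot\zeta_j=i\dot z_j\zeta_j-K_j(\zeta_j-1),\quad \dot y=t\big(4-(1+\Theta)y\big), \tag{6}$$
where
$$\Theta=2z_0^{2\beta}P\Big(x,\frac{z_1}{z_0},\dots,\frac{z_\ell}{z_0}\Big)+10(z_0-3)^2+\Lambda\Big(\frac1t+\sum_j(\operatorname{Im}\zeta_j)^2\Big)$$
and $\Lambda=A(1+\|z\|^2)^{2\beta}$. The positive integer $A$ is chosen in Step 3. The first term of $\Theta$ is a nonnegative polynomial in $(x,z)$.

We allow any initial time in $(1,2)$ and any initial values with $u_j,v_j\in(1,2)$, $|\zeta_j|<1$ and $y\in(0,1)$. Solutions exist for all later times. Along them $u_j,v_j$ are uniformly bounded, $|\zeta_j|\le1$ and $0\le y\le4$.

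**Step 2: The states $\zeta_j$ correct their initial errors.** We claim that
$$|\zeta_j(t)-e^{iz_j(t)}|\le Ct^{-1/2}, \tag{7}$$
with $C$ independent of $x$, $A$ and the initial data. Drop the index $j$, and put $E=\zeta-e^{iz}$ and $T=2\pi/\sqrt\lambda$. Then $\dot E=(i\dot z-K)E-K(e^{iz}-1)$, so
$$|E(t+T)|\le e^{-\int_t^{t+T}K}\,|E(t)|+\int_t^{t+T}K\,|e^{iz}-1| .$$

The function $u$ is a sinusoid of period $T$, whose amplitude is bounded above and away from zero. Next to a zero of $u$, the interval $[t,t+T]$ contains a subinterval of length at least $1/(Ct)$ on which $K\ge t/C$. Hence the exponential factor is at most a fixed $\theta<1$.

Since $\lambda u^2+v^2>\lambda+1$, at each time either $v^2\ge1$ or $|u|\ge1$. In both cases $|e^{iz}-1|\le2|u|$. Moreover $K|u|\le(t|u|)^{-1/2}$, and $|u|^{-1/2}$ has uniformly bounded integral over a period. Therefore
$$|E(t+T)|\le\theta|E(t)|+Ct^{-1/2}.$$
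Iterating this inequality and using $|E|\le2$ proves (7).

**Step 3: Points outside $U$.** Suppose $\Theta<3$ at some time. Then $1/t$ and each $(\operatorname{Im}\zeta_j)^2$ are less than $3/\Lambda$. By (7), $|\sin z_j|\le C\Lambda^{-1/2}$. So there are integers $h_j$ with $|z_j-\pi h_j|\le C\Lambda^{-1/2}$.

Also $|z_0-3|<0.55$, which forces $h_0=1$ when $A$ is large. Hence
$$|z_j/z_0-h_j|\le C(1+\|z\|)\Lambda^{-1/2}\qquad(1\le j\le\ell).$$
Since $z_0^{2\beta}\ge4$, the value of $P$ appearing in $\Theta$ is less than $3/8$. The mean value theorem now gives
$$P(x,h_1,\dots,h_\ell)\le\tfrac38+C(1+\|z\|)^{2\beta}\Lambda^{-1/2}\le\tfrac38+CA^{-1/2}.$$
Fix $A$ so large that the right side is less than $1$. Then $x\in U$ by Lemma 2.

Thus $x\notin U$ implies $\Theta\ge3$ at all times. In that case $\dot y\le4t(1-y)$, so $0\le y\le1$ forever.

**Step 4: Points in $U$.** Choose $h$ with $2\pi^{2\beta}P(x,h)<0.04$ and put $z^*=\pi(1,h)$. Note that $10(\pi-3)^2<0.201$. By (7), there is a neighborhood $O$ of $z^*$ such that $\Theta\le1/4$ whenever $z\in O$ and $t$ is large.

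On the ellipse traced by $(u_j,v_j)$, the function $u_j/v_j^2$ takes every real value at a point with $v_j\neq0$. The frequencies $\sqrt{\lambda_j}$ are rationally independent. By Kronecker's theorem, the orbit returns at arbitrarily late times to every nonempty open subset of the product of these ellipses. Its speed is bounded. So there are $\sigma>0$ and arbitrarily large $t_1$ such that $z\in O$ on $[t_1,t_1+2\sigma]$.

On such an interval $\dot y\ge t(4-5y/4)$. For large $t_1$ it follows that
$$y\ge\tfrac{16}5\big(1-e^{-5t_1\sigma/4}\big)\ge3\quad\text{on }[t_1+\sigma,t_1+2\sigma].$$

**Step 5: Polynomial form.** Introduce the state $s=1/t$, with $\dot s=-s^2$. Then (6) becomes an autonomous rational ODE with an open set of admissible initial data and uniformly bounded orbits. Its denominators are products of $s$, $s+v_j^2$ and $s^2+u_j^2$.

Multiply the vector field by $s$ times such a common denominator. The result is polynomial with integer coefficients. Along our orbits the multiplier lies in $(0,Cs]$, so the new time satisfies $d\tau\ge t\,dt/C$. The intervals from Step 4 therefore become arbitrarily long. We have obtained a detector for $U$, and Proposition 1 completes the proof. ∎

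## VII. Universality Persists Under Perturbation of the Model

The vector fields (2) conserve $\xi/\rho$, and a general perturbation destroys this property. We now show that a condition on finitely many Taylor coefficients at one point suffices.

### A. A Finite Taylor Polynomial Reproduces the ROA

Let $f=f_{\omega,\varepsilon}$ and $n=3k+8$. The coefficients of $f$ are bounded uniformly in $(\omega,\varepsilon)$, and its linear part is $-I$. So there is $r\in(0,1]$, independent of these parameters, such that $X\cdot f(X)\le-\|X\|^2/2$ for $\|X\|\le2r$.

Put $\kappa(X)=1-2\|X\|^2/r^2$. Write points of $\mathbb R^{n+1}$ with positive first coordinate as $Z=(s,sX)$, and define
$$H_f(Z)=s^5\big(\kappa(X),\ f(X)+\kappa(X)X\big).$$
This extends to a homogeneous quintic polynomial vector field in $Z$.

**Proposition 3.** There is an integer $N$ depending only on $k$ such that, for every $C_0>0$, some $s_0=s_0(k,C_0)>0$ has the following property. Let $F$ be a $C^{N+6}$ vector field on $\mathbb R^{n+1}$ with $\|F\|_{C^{N+6}(B_1(0))}\le C_0$. Suppose that:

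1. the Taylor polynomial of $F$ of order $N+5$ at $0$ is $H_f$;
2. the disk $\Sigma=\{(s_0,s_0X):\|X\|\le r\}$ lies in the ROA, $\mathcal O$, of an exponentially stable equilibrium of $F$.

Then there are $s_1>0$ and a $C^1$ embedding $\Psi:(0,s_1)\times B_R(0)\to\mathbb R^{n+1}$ with $\Psi^{-1}(\mathcal O)=(0,s_1)\times ROA_f$.

*Proof.* After division by $s^4$, the ODE $\dot Z=F(Z)$ reads
$$s'=s\big(\kappa(X)+e_0(s,X)\big),\qquad X'=f(X)+e_1(s,X). \tag{8}$$
By Taylor's theorem, $e_0$, $e_1$ and their first derivatives are at most $Cs^N$ for $0<s\le1/(R+3)$ and $\|X\|\le R+2$. Here $C$ depends only on $k$, $N$ and $C_0$.

We define a modified system. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B_{R+1}(0)$ and supported in $B_{R+2}(0)$. Multiply $f,e_0,e_1$ by $\chi$. Since $\kappa\le-1$ for $\|X\|\ge r$, we can replace $\kappa$ by a smooth $\hat\kappa\le-1/2$ that equals $\kappa$ for $r\le\|X\|\le R+1$ and is constant outside a compact set.

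Let $L-1$ bound the Jacobian of $(s\hat\kappa,\chi f)$ for $0<s\le1$, uniformly in $(\omega,\varepsilon)$, and fix $N\ge16L+4$. Choose $s_0\le1/(R+3)$ so small that, for $s\le s_0$, we have $|\chi e_0|\le1/4$ and $\|\chi e_1\|\le r/8$, and the modified system has Jacobian at most $L$.

Along the modified system, $s(\tau)\le s(0)e^{-\tau/4}$, and derivatives with respect to the initial data are at most $e^{L\tau}$. Hence Lemma 4 of Appendix B applies with $\delta_0,\delta_1\le Cs(0)^N$. Let $\phi$ be the flow of $\chi f$. We obtain a $C^1$ function $\Gamma$ of the initial data $(s,X)$ such that, for $s$ below some $s_1\le s_0$,
$$\|X(\tau)-\phi_\tau(\Gamma)\|\le r/2\quad(\tau\ge0),\qquad \|D_X\Gamma-I\|\le1/2 .$$
The second bound makes $(s,X)\mapsto(s,\Gamma)$ a diffeomorphism of $(0,s_1)\times\mathbb R^n$. Assume $\Gamma\in B_R(0)$. Then $X(\tau)$ stays in $B_{R+1}(0)$.

**Case 1: $\Gamma\notin ROA_f$.** Here $\|\phi_\tau(\Gamma)\|>2r$ for all $\tau\ge0$, so $\|X(\tau)\|>r$. The modifications are never active. The orbit of $F$ tends to the degenerate equilibrium $Z=0$, so it is not in $\mathcal O$.

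**Case 2: $\Gamma\in ROA_f$.** The modified orbit reaches $\|X\|\le r$, and it solves (8) until it first does so. From then on we follow (8). While $s\le s_0$, we have $\frac{d}{d\tau}\|X\|\le-r/8$ whenever $r/2\le\|X\|\le r$. We also have $s'\ge s/4$ whenever $\|X\|\le r/2$. So $s$ reaches $s_0$ with $\|X\|\le r$. The orbit meets $\Sigma$ and therefore lies in $\mathcal O$.

Take $\Psi$ to be the inverse of $(s,X)\mapsto(s,\Gamma)$, followed by $(s,X)\mapsto(s,sX)$. ∎

### B. An Open Set of Universal Families

**Theorem 3.** For every $k$ there are a closed ball $\mathcal P$ in a finite-dimensional parameter space, a closed ball $\mathcal B\subset\mathbb R^{3k+9}$, a polynomial family of vector fields $F(c,Z)$, an integer $N$ and a number $\gamma>0$ with the following property. Let $\tilde F:\mathcal P\times\mathbb R^{3k+9}\to\mathbb R^{3k+9}$ be any $C^{N+6}$ family with
$$\|\tilde F-F\|_{C^{N+6}(\mathcal P\times\mathcal B)}<\gamma .$$
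Then for every open $U\subseteq Q$ there is $c\in\mathcal P$ such that $\tilde F(c,\cdot)$ has an exponentially stable equilibrium whose ROA lies in $\mathcal B$ and has $U$ as a local model.

*Proof.* Fix $\omega^*$ and $\varepsilon$ as in Theorem 1, and $N$ as in Proposition 3. Write $H_\omega$ for $H_{f_{\omega,\varepsilon}}$, and put $F_0(Z)=H_{\omega^*}(Z)-s^{N+5}Z$. For this vector field, (8) is
$$s'=s\big(\kappa(X)-s^{N+1}\big),\qquad X'=f_{\omega^*,\varepsilon}(X).$$
The point $Z=(1,0)$ is exponentially stable. It attracts all points with $s>0$ and $\|X\|\le r$, since for these $X\to0$ and $\kappa(X)\to1$. Take $s_0$ and $\Sigma$ from Proposition 3 with $C_0=\|F_0\|_{C^{N+6}(B_1(0))}+1$.

An exponentially stable equilibrium persists under perturbations that are $C^1$-small on a sufficiently large ball. So does the inclusion of the compact set $\Sigma$ in its ROA. Hence, for small $\delta>0$, the field $F_1=F_0+\delta\|Z\|^{2N+6}Z$ keeps both properties and has $C^{N+6}(B_1(0))$ norm less than $C_0$. The added term has the highest degree, so $F_1$ points strictly outward on the boundary of a large ball $\mathcal B$.

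Let $\mathcal P$ be the ball $\|c\|\le\varrho$ in the space of polynomial vector fields $c$ of degree at most $N+5$, and put $F(c,Z)=F_1(Z)+c(Z)$. If $\varrho$ and $\gamma$ are small, every $\tilde F(c,\cdot)$ has all the properties just listed for $F_1$. In particular, its ROA lies in $\mathcal B$.

Let $J(c)$ be the Taylor polynomial of order $N+5$ of $\tilde F(c,\cdot)$ at $0$. It is continuous in $c$. After decreasing $\gamma$, we have $\|J(c)-H_{\omega^*}-c\|\le\varrho/2$.

Given $U$, Theorem 1 provides an $\omega$ that realizes $U$ and satisfies $\|H_\omega-H_{\omega^*}\|\le\varrho/2$. The map $c\mapsto c-J(c)+H_\omega$ then sends $\mathcal P$ into itself. By Brouwer's theorem it has a fixed point, at which $J(c)=H_\omega$. Proposition 3 and (1) show that $U$ is a local model of the ROA of $\tilde F(c,\cdot)$. ∎

**Corollary 1.** For every $k$ there are matrices $A,W$ with the following property. For every open $U\subseteq Q$ there is a bias vector $b$ such that $\dot Z=A\tanh(WZ+b)$, $Z\in\mathbb R^{3k+9}$, has an exponentially stable equilibrium whose ROA is bounded and has $U$ as a local model.

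*Proof.* By Theorem 5 of Appendix C, we may take $\tilde F(c,Z)=A\tanh(WZ+Vc+b_0)$ in Theorem 3. ∎

### C. Degree Two Suffices

The ROA of an exponentially stable linear system is the whole space, so the degree in the next result is optimal.

**Corollary 2.** Every open $U\subseteq Q$ is a local model of the possibly unbounded ROA of a quadratic vector field with an exponentially stable origin. The dimension depends only on $k$.

*Proof.* Let $f(X)=\sum_{j=1}^5A_jX^{\otimes j}$ realize $U$ as in Theorem 1. Along its solutions, $(X^{\otimes j})'=Q_j(X^{\otimes(j-1)},f(X))$ for a bilinear map $Q_j$. Introduce tensor states $Y_2,\dots,Y_5$, and put $Y_1=X$ and $a(Y)=\sum_jA_jY_j$. Consider the quadratic system
$$X'=a(Y),\qquad Y_j'=Q_j(Y_{j-1},a(Y))-K(Y_j-Y_{j-1}\otimes X)\quad(2\le j\le5).$$
In the coordinates $E_j=Y_j-X^{\otimes j}$, with $E_1=0$, it becomes
$$X'=f(X)+\sum_jA_jE_j,\qquad E_j'=-K(E_j-E_{j-1}\otimes X)+b_j(X,E).$$
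The polynomials $b_j$ do not depend on $K$ and vanish at $E=0$.

Multiply $f$, $b_j$ and $E_{j-1}\otimes X$ by the cutoff $\chi(X)$ used above. Use the norm $|E|^2=\sum_j(2R+4)^{-2j}\|E_j\|^2$, in which $E\mapsto(\chi E_{j-1}\otimes X)_j$ has norm at most $1/2$. For large $K$ and $|E(0)|<1/K$ we obtain $|E(\tau)|\le|E(0)|e^{-K\tau/3}$. The variational equation gives
$$\|\delta X\|'\le C\big(\|\delta X\|+|\delta E|\big),\qquad |\delta E|'\le-\tfrac K3|\delta E|+CK|E|\,\|\delta X\|,$$
with $C$ independent of $K$. Since $K|E|\le e^{-K\tau/3}$, unit initial variations grow at most like $Ce^{L\tau}$, with $L$ independent of $K$. The second inequality then gives $|\delta E|\le Ce^{(L-K/3)\tau}$.

For large $K$, Lemma 4 therefore yields a $C^1$ function $\Gamma(X,E)$ with $\Gamma(X,0)=X$ and
$$\|X(\tau)-\phi_\tau(\Gamma)\|\le C|E(0)|e^{-\tau}.$$
The map $(X,E)\mapsto(\Gamma,E)$ is the identity on $E=0$ and has invertible derivative there. So it is a diffeomorphism near $B_R(0)^{cl}\times\{0\}$. For $\Gamma\in B_R(0)$ and small $E(0)$ the cutoff is inactive, and the solution tends to $0$ exactly when $\Gamma\in ROA_f$. Finally, the Jacobian at $0$ is block triangular with Hurwitz diagonal blocks. ∎

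## VIII. Consequences for Approximating the ROA

For $V\subseteq Q$ write $[V]=\{(b_1x,b):x\in V,\ b\in B\}$. Then $\mu([V])=c_B\,\mu(V)$, where $c_B=\int_Bb_1^k\,db$. In the next two proofs $k=1$ and $I_j=(2^{-j},2^{1-j})$ for $j\ge1$.

**Corollary 3.** Let $\mathcal C_1,\mathcal C_2,\dots$ be classes of Borel subsets of $\mathbb R^{11}$, each of finite VC dimension, and let $\epsilon_d\to0$. There is a quintic vector field $f$ on $\mathbb R^{11}$, with an exponentially stable origin and bounded ROA, such that
$$\inf_{A\in\mathcal C_d}D_V(ROA_f,A)\ge\epsilon_d\quad\text{for all large }d.$$

This applies to sublevel sets of polynomial or rational functions of degree $d$, however they are computed and whether or not they are certified.

*Proof.* Recall that $B$ in Theorem 1 does not depend on $U$. Choose integers $d_1<d_2<\cdots$ such that $\epsilon_d\le c_B2^{-j}/4$ for $d\ge d_j$. Put $V_{j,N}=\{x\in I_j:\sin Nx>0\}$.

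As $N\to\infty$, the indicator of $V_{j,N}$ converges weakly to $1/2$ on $I_j$. Hence, for each Borel set $A$,
$$D_V\big([V_{j,N}],\,A\cap[I_j]\big)\to c_B2^{-j}/2 .$$
By Theorem 6 of Appendix C, the convergence is uniform over $A\in\bigcup_{d<d_{j+1}}\mathcal C_d$. Choose $N_j$ so that all these distances are at least $c_B2^{-j}/4$. Apply Theorem 1 to $U=\bigcup_jV_{j,N_j}$. For $d_j\le d<d_{j+1}$, the error inside $[I_j]$ is already at least $\epsilon_d$. ∎

**Corollary 4.** There is a polynomial vector field $f$ with rational coefficients, an exponentially stable origin and $ROA_f\subseteq B_R(0)$ for which no computable function $d:\mathbb N\to\mathbb N$ has the following property: for every $j$, some polynomial $J$ of degree at most $d(j)$ satisfies
$$D_V\big(ROA_f,\{X\in B_R(0):J(X)<1\}\big)\le2^{-j}.$$

*Proof.* If the $j$-th Turing machine halts after $t_j\ge1$ steps, divide $I_j$ into $2t_j$ equal intervals and put the interior of every second one into $U$. Otherwise let $U\cap I_j$ be empty. The set $U$ is effectively open, so the construction in Theorem 2 provides $f$.

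Let $J$ have degree at most $t_j/2$, and fix $b$. Along the corresponding line, the indicator of $\{J<1\}$ is constant on the interior of at least $t_j/2$ of the $t_j$ consecutive pairs of intervals. On each such pair it is wrong on half the length. The volume error is thus at least $c_B2^{-j}/4$.

Choose $j_0$ with $2^{-j_0}<c_B/4$. A function $d$ as in the statement would give $t_j<2d(j+j_0)$ for every halting machine. If $d$ were computable, this would decide the halting problem. ∎

**Example 1.** Let $k=1$ and let $U$ be the complement in $Q$ of the Smith–Volterra Cantor set, scaled into $[0,1/2]$. Theorem 2 gives a polynomial system with rational coefficients whose bounded ROA has a boundary of positive volume. No sequence of closed outer approximations converges to this ROA in $D_V$.

**Example 2.** Enumerate the rational balls $O_1,O_2,\dots$ contained in $B_{1/2}(0)\subset\mathbb R^k$, and scale the middle-thirds Cantor set into $[0,1/2]$. Let $A_j\subset(-3/4,3/4)$ be a computable finite union of rational open intervals that contains exactly those Cantor points whose $j$-th digit is $2$. The set $\bigcup_jO_j\times A_j$ is effectively open, and every open subset of $B_{1/2}(0)$ is one of its slices. By Theorem 2, the bounded ROA of a *single* polynomial ODE with rational coefficients displays all of these sets on parallel planes.

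## IX. Conclusion

Up to trivial factors, openness is the only restriction on the local shape of the maximal ROA of a polynomial system. For cross-sections of systems with rational coefficients, effective openness is the only restriction. Exponential stability and boundedness of the ROA change neither statement. Any convergence rate for ROA approximation that holds in all dimensions must therefore rest on further assumptions about the dynamics.

We have not determined the smallest dimension in which all open subsets of $Q$ occur. Nor have we classified ROAs globally as subsets of $\mathbb R^n$.

## Appendix A: Creating One Small Divisor

**Lemma 3.** Let $\bar\omega\in(1,2)^{k+1}$ be Diophantine, let $q\in\mathbb R^{k+1}$ have positive entries, and let $\vartheta>0$. For every sufficiently large prime $N$ there is $\nu=(\alpha,l)\in\mathcal N$ with $\|\alpha-(N/q_0)q\|_\infty\le2$ and the following property. For every $\delta\in(0,1/4)$ there is a Diophantine $\omega$ such that
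$$\|\omega-\bar\omega\|<\vartheta,\qquad \delta<\nu(\omega)<2\delta,\qquad S(\omega,\mathcal R\cup\mathbb Z\nu)\le S(\bar\omega,\mathcal R)+\vartheta$$
for every set $\mathcal R$ containing $0$.

*Proof.* Put $\alpha_j=\lceil Nq_j/q_0\rceil$, and add $1$ to $\alpha_1$ if it is divisible by $N$. Since $\alpha_0=N$ is prime, the entries of $\alpha$ have greatest common divisor $1$. Put $l=\lfloor\alpha\cdot\bar\omega\rfloor\ge1$. The orthogonal projection $\tilde\omega$ of $\bar\omega$ onto $\{\nu(\omega)=0\}$ is within $1/N$ of $\bar\omega$.

Choose
$$\omega=\tilde\omega+h+t\alpha/\|\alpha\|^2$$
at random, with $h$ uniform in the ball of radius $1/N$ in $\alpha^\perp$, and $t$ independent and uniform in $(\delta,2\delta)$. Then $\nu(\omega)=t$ and $\|\omega-\bar\omega\|\le3/N$. The law of $\omega$ is absolutely continuous, so $\omega$ is almost surely Diophantine.

We claim that, for $\nu'=(\alpha',l')\notin\mathbb Z\nu$ and $0<\beta\le1/2$,
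$$\Pr\big(|\nu'(\omega)|<\beta\big)\le CN^2\beta, \tag{9}$$
where $C$ depends only on $k$ and $q$.

**Case 1: $\alpha'$ is not a real multiple of $\alpha$.** The number $\|\alpha\|^2\|\alpha'\|^2-(\alpha\cdot\alpha')^2$ is a positive integer. So the projection of $\alpha'$ onto $\alpha^\perp$ has length at least $1/\|\alpha\|$. The random variable $\alpha'\cdot h$ therefore has density at most $CN\|\alpha\|\le CN^2$, which gives (9).

**Case 2: $\alpha'=j\alpha$.** Here $j$ is an integer, and $\nu'(\omega)=jt+(jl-l')$, where $jl-l'$ is a nonzero integer. The event in (9) is empty unless $|j|>1/(4\delta)$. In that case $jt$ has density at most $4$, and (9) follows.

Set $L=(\log N)^2$. By (9) and a union bound, with probability tending to $1$ uniformly in $\delta$,
$$|\nu'(\omega)|\ge(2/3)^{\|\nu'\|_1}\quad\text{for all }\nu'\notin\mathbb Z\nu\text{ with }\|\nu'\|_1>L .$$
Fix a Diophantine $\omega$ with this property. These indices contribute at most $\sum_{\|\nu'\|_1>L}(3/4)^{\|\nu'\|_1}=o(1)$ to $S(\omega,\mathcal R\cup\mathbb Z\nu)$.

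For $0<\|\nu'\|_1\le L$ we have $|\nu'(\omega)-\nu'(\bar\omega)|\le3L/N$, while $|\nu'(\bar\omega)|\ge\gamma L^{-k-2}$. So $\nu'(\omega)/\nu'(\bar\omega)\to1$ uniformly. These indices contribute at most $S(\bar\omega,\mathcal R)+o(1)\,S(\bar\omega,\{0\})$. Taking $N$ large proves the lemma. ∎

## Appendix B: Rapidly Decaying Perturbations

**Lemma 4.** Let $\hat f$ be a smooth, compactly supported vector field with flow $\phi$ and $\|D\hat f\|\le L$, where $L\ge1$. Let $X(\tau,a)$ and $e(\tau,a)$ be $C^1$ for $\tau\ge0$ and $a$ in an open set, with $\partial_\tau X=\hat f(X)+e$. Suppose that, for bounded functions $\delta_0(a)$ and $\delta_1(a)$,
$$\|D_aX\|\le Ce^{L\tau},\qquad \|e(\tau,a)\|\le\delta_0e^{-(3L+1)\tau},\qquad \|D_ae(\tau,a)\|\le\delta_1e^{-(3L+1)\tau}.$$
Then $\Gamma(a)=\lim_{\tau\to\infty}\phi_{-\tau}(X(\tau,a))$ exists and is $C^1$, and
$$\|X(\tau,a)-\phi_\tau(\Gamma(a))\|\le\delta_0e^{-\tau},\qquad \|D\Gamma(a)-D_aX(0,a)\|\le C(\delta_0+\delta_1).$$

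*Proof.* Gronwall's inequality gives $\|D\phi_{\pm\tau}\|\le e^{L\tau}$ and $\|D^2\phi_{\pm\tau}\|\le Ce^{2L\tau}$. The function $\Gamma_\tau=\phi_{-\tau}(X(\tau,a))$ satisfies
$$\partial_\tau\Gamma_\tau=D\phi_{-\tau}(X(\tau,a))\,e(\tau,a).$$
The right side has norm at most $\delta_0e^{-(2L+1)\tau}$, and its derivative in $a$ has norm at most $C(\delta_0+\delta_1)e^{-\tau}$. Integration gives convergence in $C^1$ and the second estimate. The first follows from $\|X-\phi_\tau(\Gamma)\|\le e^{L\tau}\|\Gamma_\tau-\Gamma\|$. ∎

## Appendix C: Results Quoted From the Literature

**Theorem 4** (Davis–Putnam–Robinson–Matiyasevich [21]). For every computably enumerable set $\mathcal A\subseteq\mathbb Z^p$ there are an integer $q$ and an integer polynomial $\Delta$ such that $\mathcal A=\{a:\Delta(a,c)=0\text{ for some }c\in\mathbb Z^q\}$.

**Theorem 5** (Hornik [22]). For every integer $r\ge0$, each $C^r$ function on $\mathbb R^p$ can be approximated uniformly on any compact set, together with its derivatives up to order $r$, by finite linear combinations of functions $\tanh(w\cdot z+b)$.

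**Theorem 6** (Dudley [23]). Let $\mathsf P$ be a probability measure. A class of measurable sets of finite VC dimension is totally bounded in the pseudometric $\mathsf P(A\triangle A')$.
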